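# A Tight Limit for Loss-Oriented Imbalanced Learning via Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-oriented methods counter class imbalance by giving each class its own weight, temperature and offset. Wang et al. analyze these terms through class-wise Lipschitz constants, and use the resulting bound to explain Deferred Re-Weighting (DRW). We show how far this approach can go. For linear classification of two Gaussians with a common covariance, d noise coordinates and imbalance ratio ρ, we construct an instance on which the best fixed loss needs Θ(ρd) samples. Below this order, every convex class-dependent margin loss stays near chance, for every weight decay, stopping time and post-hoc threshold. In contrast, cross-entropy followed by inverse-frequency re-weighting needs only Θ(ρ+d) samples, and can succeed with one minority example. No schedule of losses does better. Moreover, no bound that is monotone in the weight norm, the class-wise training losses and the class-wise Lipschitz constants can certify this gain. The proofs rest on a rearrangement inequality that gradient descent obeys as long as its loss is not changed.

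## 1 Introduction

When some classes are much rarer than others, a common remedy is to make the loss depend on the class. The Vector-Scaling (VS) family [3] collects the usual choices:

$$L_{\rm VS}(f(x),y)=\alpha_y\,L_{\rm CE}(\beta\odot f(x)+\Delta,\ y).$$

Wang et al. [1, Thm.1] bound the balanced risk of such losses. With two classes of frequencies $\pi_+\ge\pi_-$, their complexity term is

$$\frac{\hat{\mathfrak C}_S(\mathcal F)}{2\pi_-}\sum_y\mu_y\sqrt{\pi_y},\tag{1}$$

where $\mu_y$ is the Lipschitz constant of the loss on class $y$. For inverse-frequency weights and Rademacher complexity $\hat{\mathfrak C}_S(\mathcal F)\asymp\sqrt{d/N}$, this is of order $\sqrt{\rho d/N}$, with $\rho=\pi_+/\pi_-$.

Their algorithm, however, changes the loss during training, as does the DRW scheme of Cao et al. [2]. In their insight (In2), Wang et al. attribute the benefit to the class-wise minimal predictions $B_y(f)$, which control $\mu_y$. This suggests a question: *can a better loss replace the switch, and can a sharper bound of this form account for it?*

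We give a Gaussian example on which both answers are negative. Tab.1 summarizes the rates.

**Table 1.** Samples needed for balanced error $\epsilon$ on the example. Here $\epsilon$ is fixed, and $d,\rho$ exceed a constant depending on $\epsilon$.

| Training method | Sample size $N$ | Result |
|---|---|---|
| Any fixed convex margin loss, oracle-tuned | $\Omega(\rho d)$ | Thm.1 |
| Re-weighting from the start | $O(\rho d)$ | Prop.2(a) |
| Cross-entropy, then re-weighting | $O(\rho+d)$ | Thm.2 |
| Any schedule of losses | $\Omega(\rho+d)$ | Prop.2(b) |

The paper makes three contributions.

- **A technique for all losses at once.** We prove a rearrangement inequality for the weights that gradient descent accumulates on training examples. Its statement involves no property of the particular loss.
- **A tight separation.** One switch of the loss saves a factor of order $\min\{\rho,d\}$ in sample size over the best fixed loss.
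- **A limit for localized bounds.** With few minority examples, every predictor has a near-chance twin whose norm, class-wise losses and minimal margins are all at least as good.

## 2 Related Work

### 2.1 Imbalanced Learning

**Fixed losses.** Class weights lose their effect when separable data are fitted to convergence [5], whereas multiplicative adjustment [3] and polynomially tailed losses [6] retain one. Mor and Carmon [7] compare margin, logit and temperature adjustment on Gaussian mixtures, and find instances where class-dependent temperatures fail for every tuning. Lyu et al. [8] and Stromberg et al. [9] derive sharp asymptotics for margin-rebalanced and weighted minimizers. These works compare fixed losses with one another at convergence. Zhao and Thrampoulidis [10] study the early training dynamics of a fixed weighted square loss, and leave test error open.

**Lower bounds.** Chatterji et al. [11] show that the minority sample size limits all algorithms in a nonparametric model. Such a bound applies to DRW too, so it cannot separate DRW from fixed losses.

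**Two-stage training.** DRW [2] and classifier retraining [12] were motivated empirically. Schedules have provable benefits elsewhere, for example learning-rate annealing in regression [13] and curricula for parities [14]. We know of no earlier separation between DRW and the whole VS family.

### 2.2 Implicit Regularization

The telescoping inequality for convex gradient descent that we use is standard; see [15] for statistical applications. Wu et al. [16] show that the gradient descent path stays within a constant angle of the ridge path. A constant angle is too large to transfer a near-chance lower bound, so we combine the inequality with permutation symmetry instead. Our Gaussian estimates use tools of Gordon [17] and Schechtman [18], and the sorted $\ell_1$ norm from the analysis of SLOPE [19].

## 3 Preliminary

The training set has $N_+$ majority examples ($y=+1$) and $N_-\ge1$ minority examples ($y=-1$), indexed by $S_+$ and $S_-$. Put $N=N_++N_-$ and $\rho=N_+/N_-$. The matrix $X$ has the inputs as rows, and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal R_{\rm bal}(w,b)$ for the average of the two class-wise errors of $\operatorname{sign}(\langle w,x\rangle+b)$. The letter $C$ denotes absolute constants.

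**The example.** Fix $\epsilon\in(0,1/4)$ and set

$$m=100\sqrt{\log(1/\epsilon)},\qquad \tau=\epsilon/m,\qquad K=C_0\tau^{-4},$$

where $C_0\ge1$ is an absolute constant chosen in Appendix A.3. For $\sigma\ge1$, inputs of class $y$ are drawn independently as

$$x=Dz,\qquad z=\nu_y+g,\qquad g\sim\mathcal N(0,I_{d+2}),$$

$$\nu_y=(K,\,ym,\,0,\dots,0),\qquad D=\operatorname{diag}(\sigma,\tau,1,\dots,1).$$

The first coordinate is an uncentered nuisance and the second carries the label. The remaining $d$ coordinates, denoted $\xi$, are noise. We write $u=Dw$, so that $\langle w,x\rangle=\langle u,z\rangle$.

The log-likelihood ratio is $2mz_2$. Hence the Bayes rule is linear without intercept, and the logit-adjusted loss [4] is correctly specified.

**Definition 1 (Fixed-Loss Predictor).** A function $H:\mathbb R^N\to\mathbb R$ of the training scores is *admissible* if it is convex, invariant under permutations of the majority scores, and non-increasing in each majority score. For $\lambda\ge0$, let $J(w)=H(Xw)+\frac\lambda2\|w\|^2$. A *fixed-loss predictor* is either

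- the minimizer of such a $J$ with $\lambda>0$; or
- an iterate of $w_{t+1}=w_t-\eta_t\nabla J(w_t)$, $w_0=0$, for differentiable $H$, with positive steps satisfying $\eta_t\lambda\le1$ and

$$J(w_{t+1})\le J(w_t)-\tfrac{\eta_t}{2}\|\nabla J(w_t)\|^2.\tag{2}$$

The step conditions hold whenever $\eta_t$ is at most the inverse smoothness constant of $J$.

**Remark 1.** Every sum $\sum_i\ell_{y_i}(y_is_i)$ with convex non-increasing $\ell_+,\ell_-$ is admissible. So are worst-class and pairwise ranking objectives built from such losses. An exactly optimized intercept is covered as well, since $\inf_bH(s+b\mathbf 1)$ is admissible when $H$ is admissible and bounded below.

The two-logit VS model reduces to this setting. Started at zero, its weight vectors keep the form $(\beta_+w,-\beta_-w)/\|\beta\|$. The vector $w$ follows gradient descent on a shifted, scaled and weighted logistic loss.

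We study two questions:

- **(RQ1)** How many samples does the best fixed-loss predictor need?
- **(RQ2)** How many are needed if the loss may change once?

## 4 Fixed-Loss Analysis

Sec.4.1 finds a property shared by all fixed-loss predictors. Sec.4.2 uses it to answer (RQ1), and Sec.4.3 applies the answer to generalization bounds.

### 4.1 Rearrangement under a Fixed Loss

At a ridge minimizer, majority examples with lower scores carry larger dual weights. Early stopping preserves an approximate form of this ordering.

**Definition 2 (Ordered Predictor).** A vector $w$, with scores $s=Xw$, is *ordered* if $w=X^\top c$ for some $c\in\mathbb R^N$ that is nonnegative on $S_+$ and satisfies

$$\sum_{i\in S_+}c_i\,(s_i-s_{\pi(i)})\le\tfrac12\|w\|^2\quad\text{for every permutation $\pi$ of }S_+.\tag{3}$$

**Lemma 1 (Rearrangement).** *On any training set, every fixed-loss predictor is ordered.*

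The proof is in Appendix A.1.

### 4.2 Lower Bound for All Fixed Losses

**Theorem 1 (Fixed-Loss Lower Bound).** *Let $N_-\le d/K^4$, and let $N_+\ge1$ and $\sigma\ge1$ be arbitrary. With probability at least $1-C\exp(-d/(2K^4))$, every ordered $w$ satisfies*

$$|u_2|\le2\tau\|u\|,\qquad\text{and therefore}\qquad\inf_{b\in\mathbb R}\mathcal R_{\rm bal}(w,b)\ge\tfrac12-\epsilon.$$

The proof is in Appendices A.2 and A.3. Informally, the minority examples cannot carry much weight without their noise dominating $w$. If they carry little, the majority weight must rest on examples that are unusually low in the nuisance coordinate. By Eq.(3), these must be nearly the lowest-scoring examples. The score can then depend only weakly on the label coordinate.

**Remark 2.** The event does not depend on the loss. Thus $H$, $\lambda$, the steps, the stopping time and $b$ may all be chosen with knowledge of the sample and the true distribution. The first conclusion defines a closed cone, so it also holds for limits and limiting directions of fixed-loss predictors. No amount of majority data removes the obstruction.

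### 4.3 Application to Localized Bounds

**Proposition 1 (Near-Chance Twin).** *On the event of Thm.1, for every $w\in\mathbb R^{d+2}$ there is a $w'$ such that*

1. *$\|w'\|\le\|w\|$;*
2. *$w'$ and $w$ give the same score to every minority example;*
3. *for every $k$, the sum of the $k$ smallest majority scores is at least as large under $w'$ as under $w$;*
4. *$\inf_b\mathcal R_{\rm bal}(w',b)\ge1/2-\epsilon$.*

The proof is in Appendix A.4. By items 2 and 3 and the weak majorization inequality [20], each class-wise training risk of $w'$ is at most that of $w$, for every convex non-increasing margin loss. Taking $k=1$ shows that its class-wise minimal margins are at least as large. With logits $(s/2,-s/2)$, the values $B_y(f)$ are half these margins. Hence the local Lipschitz constants of $w'$ are no larger, for every VS loss.

Now consider a bound on the balanced error that holds for all $w$ and does not increase when these statistics and the norm improve. Bounds obtained from [1, Thm.1 and Prop.5] on Euclidean balls have this monotone form. Its value at $w$ is at least its value at $w'$. **It is therefore at least $1/2-\epsilon$ for every predictor**, even if it is tailored to this distribution.

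## 5 Deferred Re-Weighting Analysis

Sec.5.1 answers (RQ2). Sec.5.2 shows that both rates are tight and discusses the consequences.

### 5.1 Upper Bound for One Switch

Let $\ell(s)=\log(1+e^{-s})$ and $\hat L_y(u)=N_y^{-1}\sum_{i\in S_y}\ell(y\langle u,z_i\rangle)$.

**Algorithm 1 (CE+DRW [2], full batch).** Start from $w=0$, with step size $\eta=1/(2K^2\sigma^2)$.

1. Take $T_0$ gradient steps on $J_{\rm CE}(w)=\hat L_+(Dw)+\rho^{-1}\hat L_-(Dw)$, which weights all examples equally.
2. Take $T_1$ gradient steps on $J_{\rm RW}(w)=\hat L_+(Dw)+\hat L_-(Dw)$, which weights both classes equally.

**Theorem 2 (DRW Upper Bound).** *There is an integer $M=M(\epsilon)$ with the following property. Put $\chi=1+d/N_-$, and suppose that*

$$N_+\ge M(d+N_-),\qquad\sigma^2\ge M^2\chi.$$

*With probability at least $1-\epsilon$, the output of Alg.1 satisfies $\mathcal R_{\rm bal}(w,0)\le\epsilon$ simultaneously for all*

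$$T_0\ge M\sigma^2\chi,\qquad M\le T_1\le\frac{\sigma^2}{M\chi}.$$

The proof is in Appendices B.1 and B.2. The choice $\sigma^2=2M^2d$ works for every $N_-\ge1$, so the distribution need not depend on the sample sizes.

### 5.2 Tightness and Insights

**Proposition 2 (Matching Bounds).** *With $M$ enlarged if necessary:*

*(a) If $N_+\ge N_-\ge Md$, then with probability at least $1-\epsilon$, gradient descent on $J_{\rm RW}$ alone, with a small enough step, reaches balanced error at most $\epsilon$.*

*(b) If $N\le d/K^4$, then with probability at least $1-C\exp(-d/(2K^4))$, every $w$ in the span of the inputs has $\inf_b\mathcal R_{\rm bal}(w,b)\ge1/2-\epsilon$.*

The proof is in Appendix B.3.

To obtain Tab.1, take $\sigma^2=2M^2d$, large $d$, and an integer $\rho\ge2M$. By Thm.1 and Prop.2(a), the best fixed loss needs $N_-=\Theta(d)$, that is, $N=\Theta(\rho d)$. Thm.2 applies with $N_-=\lceil2Md/\rho\rceil$, which gives $N=O(\rho+d)$. Finally, gradient descent from zero stays in the span of the inputs under any schedule of losses. Prop.2(b) and $N\ge\rho+1$ then give $\Omega(\rho+d)$.

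Three insights follow for this example.

**(In1) What does deferring achieve?** The first phase learns the label coordinate from the majority class with little noise, but also picks up the nuisance. Re-weighting removes the nuisance in $O_\epsilon(1)$ steps. Fitting the minority noise takes $\Omega_\epsilon(\sigma^2/\chi)$ steps. DRW stops between these two times.

**(In2) Must the second phase stop early?** Yes, when both theorems apply. The objective $J_{\rm RW}$ then has a unique minimizer, which gradient descent approaches from any starting point. By Remark 2, this minimizer is near chance.

**(In3) Do improved values of $B_y(f)$ explain the gain?** They do not. By Prop.1, the DRW solution has a near-chance twin whose values are at least as good.

## 6 Conclusion and Future Work

On a correctly specified Gaussian problem, the sample size $\rho d$ suggested by Eq.(1) is optimal for all fixed convex margin losses, and no monotone localized bound can improve on it. One switch of the loss lowers it to $\rho+d$.

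The separation is asymptotic. The constant $K$ is polynomial in $1/\epsilon$, but our $M$ is exponential in a polynomial of $1/\epsilon$, and we make no claim about the gap on benchmarks. The lower bound does not cover non-convex losses, non-monotone majority losses, other optimizers, or an intercept that is trained jointly and stopped early. Such an intercept is itself a time-varying logit offset. It remains open whether further switches help with more classes, and whether a similar gap holds with learned features.

## Appendix A: Proofs of Fixed-Loss Analysis

### A.1 Proof of the Rearrangement Lemma (Lem.1)

Let $s=Xw$, and let $s^\pi$ be $s$ with its majority entries permuted. Then $H(s^\pi)=H(s)$.

For a minimizer with $\lambda>0$, we have $w=X^\top c$ with $-\lambda c\in\partial H(s)$. Monotonicity gives $c\ge0$ on $S_+$. The subgradient inequality at $s^\pi$ gives $\langle c,s-s^\pi\rangle\le0$.

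Now let $w=w_T$ be an iterate. Put $s^t=Xw_t$ and $c^t=-\nabla H(s^t)$, which is nonnegative on $S_+$. Unrolling the recursion gives $w_T=X^\top c$, where

$$c=\sum_{t<T}\eta_t\Pi_tc^t,\qquad\Pi_t=\prod_{t<j<T}(1-\eta_j\lambda)\in[0,1].$$

Consider the Bregman divergence $\mathcal B_t=H(s)-H(s^t)+\langle c^t,s-s^t\rangle\ge0$. Symmetry and convexity give $H(s)=H(s^\pi)\ge H(s^t)-\langle c^t,s^\pi-s^t\rangle$. Hence

$$\langle c^t,s-s^\pi\rangle\le\mathcal B_t.$$

The Bregman divergence of $J$ between $w_T$ and $w_t$ is at least $\mathcal B_t$. Also, Eq.(2) gives $J(w_T)-J(w_t)\le-\frac{\eta_t}2\|\nabla J(w_t)\|^2$. Therefore

$$\eta_t\mathcal B_t\le\eta_t\langle\nabla J(w_t),w_t-w_T\rangle-\tfrac{\eta_t^2}2\|\nabla J(w_t)\|^2=\tfrac12\|w_t-w_T\|^2-\tfrac12\|w_{t+1}-w_T\|^2.$$

Summing over $t$ yields $\langle c,s-s^\pi\rangle\le\sum_t\eta_t\mathcal B_t\le\frac12\|w_T\|^2$. ∎

### A.2 Gaussian Estimates

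We use two known facts. Below, $G$ and $g$ have independent standard Gaussian entries.

**Fact 1 (Gordon [17]).** For $G\in\mathbb R^{d\times N}$ and a closed set $\mathcal T$ of unit vectors, with probability at least $1-e^{-t^2/2}$,

$$\min_{c\in\mathcal T}\|Gc\|\ge\sqrt{d-1}-\mathbb E\max_{c\in\mathcal T}\langle c,g\rangle-t.$$

**Fact 2 (Schechtman's argument [18]).** For $G\in\mathbb R^{n\times p}$ and 1-Lipschitz $\phi:\mathbb R^n\to\mathbb R$, with probability at least $1-e^{-t^2/2}$,

$$\sup_{\|v\|=1}|\phi(Gv)-\mathbb E\phi(g)|\le C\sqrt p+t.$$

To see this, note that $G(v+v')$ and $G(v-v')$ are independent for unit $v,v'$. Given the first, $\phi(Gv)-\phi(Gv')$ is an odd 1-Lipschitz function of the second. So the increments are $C\|v-v'\|$-sub-Gaussian. Dudley's inequality bounds the expected supremum, and Gaussian concentration gives the tail.

Put $n=N_+$, $\zeta=K^{-2}$ and $q_k=\sqrt{2\log(en/k)}$. The hypothesis of Thm.1 reads $1\le N_-\le\zeta^2d$. Write $v^\downarrow$ for the decreasing rearrangement of $v$. For $c=(A,B)$, with majority part $A\ge0$ and arbitrary minority part $B$, define

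$$a=\sum_iA_i,\qquad h=\sqrt d\,\|c\|,\qquad W=\sum_kq_kA_k^\downarrow,\qquad P=\sum_{i\in S_+}A_ig_i.$$

Let $V$ be the span of $e_1,e_2$ and the minority vectors $z_j$. A subscript $V$ denotes orthogonal projection onto it.

**Lemma 2.** *With probability at least $1-Ce^{-\zeta^2d/2}$, every such $c$ satisfies:*

*(a) $h\le4\max\{W,\|\sum_ic_i\xi_i\|\}$.*

*(b) $\|P_V\|\le W+C\zeta h$.*

*(c) $|\sum_{j\in S_-}B_jz_{jk}|\le3h/K$ for $k=1,2$.*

*(d) If $n\ge d$, then $\max_\pi\sum_iA_i\langle v,g_{\pi(i)}\rangle\ge W-C(a+\sqrt{ah})$ for every unit $v$. If $n<d$, then $W\le C(a+\sqrt{ah})$.*

*Proof.* The function $\phi(x)=\|(x^\downarrow-q)_+\|$ is 1-Lipschitz, and

$$\langle A,x\rangle\le\langle A^\downarrow,x^\downarrow\rangle\le W+\|A\|\phi(x).\tag{4}$$

For $t\ge0$, a union bound gives

$$\mathbb P(g^\downarrow_k>q_k+t)\le\binom nk\Big(\tfrac12e^{-(q_k+t)^2/2}\Big)^k\le2^{-k}e^{-kt^2/2}.$$

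Integrating and summing over $k$ gives $\mathbb E\phi(g)^2\le2$.

(a) Let $\mathcal T$ consist of the unit vectors $(A,B)$ with $A\ge0$ and $W\le\sqrt d/4$. By Eq.(4), its Gaussian width is at most $\sqrt d/4+\sqrt2+\zeta\sqrt d$. Apply Fact 1 with $t=\zeta\sqrt d\ge1$. On $\mathcal T$,

$$\Big\|\sum_ic_i\xi_i\Big\|\ge(3/4-5\zeta)\sqrt d\ge\sqrt d/4.$$

The claim follows by homogeneity.

(b) The space $V$ is independent of the majority sample, and $\dim V\le3\zeta^2d$. Apply Fact 2 within $V$, with $t=\zeta\sqrt d$. It gives $\phi((\langle v,g_i\rangle)_{i\in S_+})\le C\zeta\sqrt d$ for all unit $v\in V$. Now use Eq.(4).

(c) For $k=1,2$, Gaussian concentration bounds the norm of $(z_{jk})_{j\in S_-}$ by $(K+1)\sqrt{N_-}+\zeta\sqrt d\le3\sqrt d/K$. Apply Cauchy–Schwarz.

(d) Since $\sum_{j\le d}\log^2(d/j)\le2d$, two applications of Cauchy–Schwarz give

$$\sum_{j\le\min(n,d)}A_j^\downarrow\sqrt{2\log(d/j)}\le\big(2a\|A\|\sqrt{2d}\big)^{1/2}\le2\sqrt{ah}.\tag{5}$$

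If $n<d$, then $q_j\le\sqrt2+\sqrt{2\log(d/j)}$, and the claim follows.

Suppose $n\ge d$. Let $\psi_k(x)$ be the mean of the $k$ largest entries of $x$. It is $k^{-1/2}$-Lipschitz. The expected maximum of $l$ independent standard Gaussians is at least $\sqrt{2\log l}-C$. Taking $k$ disjoint blocks of size $\lfloor n/k\rfloor$ therefore gives $\mathbb E\psi_k(g)\ge q_k-C$.

Let $G$ have rows $g_i$, $i\in S_+$. Apply Fact 2 to $\sqrt k\,\psi_k$ with $t=\sqrt k$, for each $d\le k\le n$. The failure probabilities sum to at most $Ce^{-d/2}$. For $k<d$, use $\psi_k\ge\psi_d$. This gives

$$\psi_k(Gv)\ge q_{k\vee d}-C\qquad\text{for all $k$ and all unit $v$}.$$

For $j\le k$ we have $q_{j\vee d}\le q_{k\vee d}+\sqrt{2\log(k/j)}$. The last term averages to at most $\sqrt2$ over $j\le k$. Thus the partial sums of $(Gv)^\downarrow$ dominate those of $(q_{j\vee d}-C)_j$. Summation by parts yields

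$$\max_\pi\sum_iA_i\langle v,g_{\pi(i)}\rangle=\langle A^\downarrow,(Gv)^\downarrow\rangle\ge\sum_jA_j^\downarrow q_{j\vee d}-Ca.$$

Finally, $q_j-q_d\le\sqrt{2\log(d/j)}$ for $j\le d$, so Eq.(5) completes the proof. ∎

### A.3 Proof of the Fixed-Loss Lower Bound (Thm.1)

Work on the event of Lem.2. The vector $w=0$ has balanced error $1/2$. For an ordered $w\ne0$, rescale $w$ and $c$ together so that $\|u\|=1$. This preserves Eq.(3). The identity $w=X^\top c$ becomes

$$D^{-2}u=a\nu_++P+\sum_{j\in S_-}B_jz_j.\tag{6}$$

Put $R=W+1$. The last $d$ coordinates of Eq.(6) give $\|\sum_ic_i\xi_i\|\le1$. Hence $h\le4R$ by Lem.2(a). The first coordinate, with (b) and (c), gives

$$Ka\le1+\|P_V\|+3h/K\le CR.$$

Since $m\le\sqrt K$, both $ma$ and $a+\sqrt{ah}$ are at most $CR/\sqrt K$.

It follows that there is an absolute constant $C_1\ge1$, independent of $C_0$, with the following property. For $\iota=C_1/\sqrt K$, the error term in Lem.2(d) is at most $\iota R$, and

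$$\|P_V\|\le W+\iota R,\qquad|P_2-u_2/\tau^2|\le\iota R.\tag{7}$$

The second inequality comes from the second coordinate of Eq.(6). Choose $C_0=9C_1^2$, so that $3\iota=\tau^2$.

*Case $n<d$.* Lem.2(d) gives $W\le\iota R$, so $R\le2$. By Eq.(7), $|u_2|\le3\iota R\tau^2\le2\tau$.

*Case $n\ge d$.* The vectors $\nu_+$, $D^{-2}u-u$ and all minority $z_j$ lie in $V$. So Eq.(6) gives $P_{V^\perp}=u_{V^\perp}$. Also, $\|u_V-u_2e_2\|\le\sqrt{1-u_2^2}\le1-u_2^2/2$. By Eq.(7),

$$\langle u,P\rangle=u_2P_2+\langle u_V-u_2e_2,P_V\rangle+\|u_{V^\perp}\|^2\ge\frac{u_2^2}{\tau^2}-\Big(1-\frac{u_2^2}2\Big)W-2\iota R.$$

On $S_+$ we have $s_i-s_{\pi(i)}=\langle u,g_i-g_{\pi(i)}\rangle$. Thus Eq.(3) and Lem.2(d), with $v=-u$, give

$$\langle u,P\rangle+W-\iota R\le\tfrac12\|w\|^2\le\frac12+\frac{u_2^2}{2\tau^2}.$$

Combining the last two displays,

$$\frac{u_2^2}{2\tau^2}(1+\tau^2W)\le\frac12+\tau^2(W+1)\le1+\tau^2W.$$

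Hence $|u_2|\le2\tau$ in this case too.

Finally, let $\Phi$ be the standard Gaussian distribution function and put $t=Ku_1+b$. Then

$$\mathcal R_{\rm bal}(w,b)=\tfrac12-\tfrac12\big[\Phi(t+mu_2)-\Phi(t-mu_2)\big]\ge\tfrac12-\frac{2m\tau}{\sqrt{2\pi}}\ge\tfrac12-\epsilon.\tag{8}$$

This completes the proof. ∎

### A.4 Proof of Prop.1

Let $b_k$ be the sum of the $k$ smallest majority scores of $w$. Let $w'$ minimize $\frac12\|w'\|^2$ subject to

$$\sum_{i\in I}\langle w',x_i\rangle\ge b_{|I|}\quad(\emptyset\ne I\subseteq S_+),\qquad\langle w',x_j\rangle=\langle w,x_j\rangle\quad(j\in S_-).$$

Since $w$ is feasible, items 1–3 hold.

The constraints are linear, so the KKT conditions give $w'=X^\top c$, where $c$ has majority part $\sum_I\lambda_I\mathbf 1_I$. Here $\lambda_I\ge0$, and $\lambda_I>0$ only for tight constraints. A tight set $I$ has the smallest score sum among sets of its size. Hence $\sum_{i\in I}(s'_i-s'_{\pi(i)})\le0$ for $s'=Xw'$ and every $\pi$. So $w'$ is ordered, and Thm.1 gives item 4. ∎

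## Appendix B: Proofs of Deferred Re-Weighting Analysis

Here $C_\epsilon$ denotes constants that depend only on $\epsilon$, and not on $M$. We choose $M$ last.

### B.1 The Majority-Only Minimizer

**Lemma 3.** *There is $\gamma=\gamma(\epsilon)>0$ such that, for $N_+\ge Md$ and large $M$, the following hold with probability at least $1-\epsilon/5$:*

*(a) $\nabla^2\hat L_+(u)\succeq2\gamma I$ whenever $\|u\|\le5K$.*

*(b) $\hat L_+$ has a unique minimizer $\bar u$, and $\|\bar u-2\nu_+\|\le C_\epsilon/\sqrt M$.*

*(c) $\hat L_+(u)-\hat L_+(\bar u)\ge\gamma\min\{\|u-\bar u\|^2,\|u-\bar u\|\}$ for all $u$.*

*Proof.* Fix $\|u\|\le5K$ and a unit vector $v$. A majority example satisfies $|\langle u,z\rangle|\le10K^2$ with probability at least $0.95$. It satisfies $|\langle v,z\rangle|\ge1/2$ with probability at least $0.6$. The intersections of these two events form a class of VC dimension $O(d)$. By uniform convergence, with probability at least $1-\epsilon/10$, each intersection contains at least half the majority sample. This proves (a) with $2\gamma=\ell''(10K^2)/8$.

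Let $\varphi$ be the standard Gaussian density. The negative population gradient at $2\nu_+$ is

$$\int z\,\frac{\varphi(z-\nu_+)\varphi(z+\nu_+)}{\varphi(z-\nu_+)+\varphi(z+\nu_+)}\,dz=0,$$

because the integrand is odd. Hence $\mathbb E\|\nabla\hat L_+(2\nu_+)\|^2\le\mathbb E\|z\|^2/N_+\le C_\epsilon/M$. Markov's inequality and (a) give (b).

Part (c) follows from (a) within distance one of $\bar u$, and from convexity along rays beyond that distance. ∎

### B.2 Proof of the DRW Upper Bound (Thm.2)

Let $F=\hat L_++\hat L_-$, and let $Q$ be the projection that sets the first coordinate to zero. Define the norm

$$\|r\|_*=\|r\|+\sum_y\frac1{N_y}\sum_{i\in S_y}|\langle r,z_i\rangle|.$$

Both $F$ and $\hat L_-$ are 1-Lipschitz in this norm.

**Events.** In addition to Lem.3, we use five events. Each adds at most $\epsilon/10$ to the failure probability.

1. The matrices $Z_y$ with rows $z_i$, $i\in S_y$, satisfy $\|Z_y\|_{\rm op}^2/N_y\le C_\epsilon(1+d/N_y)$. This is the standard operator norm bound for Gaussian matrices. It implies $\|r\|_*\le\Lambda\|r\|$ for all $r$, with $\Lambda^2=C_\epsilon\chi$.

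2. The vector $\bar r=Q\bar u-2me_2$ satisfies $\|\bar r\|_*\le C_\epsilon/\sqrt M$. Lem.3(b) and event 1 bound the Euclidean and majority terms. Since $\bar r$ is independent of the minority sample, the minority term has conditional mean at most $(m+1)\|\bar r\|$. Markov's inequality then applies.

3. For both classes, $N_y^{-1}\sum_{i\in S_y}g_{i1}^2\le K^2/4$. This fails with probability at most $8/K^2$.

4. The class means $\bar g_y$ of the $g_i$ satisfy $|\bar g_{yk}|\le m/16$ for $k=1,2$. This fails with probability at most $4e^{-m^2/512}$.

5. $F(2me_2)\le e^{-m^2/3}$. Indeed, $\ell(s)\le e^{-s/2}$ gives $\mathbb EF(2me_2)\le2e^{-m^2/2}$, and Markov's inequality applies.

By events 1 and 3 and $\sigma^2\ge M^2\chi$,

$$\|Z_yD\|_{\rm op}/\sqrt{N_y}\le\tfrac32K\sigma+C_\epsilon\sqrt\chi\le2K\sigma.$$

Since $\ell''\le1/4$, both objectives are $1/\eta$-smooth. We may therefore use the standard guarantee that $T$ steps from $w_{\rm start}$ give

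$$J(w_{\rm end})\le J(w')+\frac{\|w_{\rm start}-w'\|^2}{2\eta T}\qquad\text{for every }w'.\tag{9}$$

**First phase.** Let $u^0=Dw_{T_0}$ and $\delta=\|u^0-\bar u\|$. Apply Eq.(9) with $w'=D^{-1}\bar u$, whose norm is at most $C_\epsilon$. The sample size hypothesis says that $\rho\ge M\chi$. By Lem.3(c),

$$\gamma\min\{\delta^2,\delta\}\le\frac{\Lambda\delta}\rho+\frac{C_\epsilon\sigma^2}{T_0}\le\frac{C_\epsilon\delta}{M\sqrt\chi}+\frac{C_\epsilon}{M\chi}.$$

For large $M$ this excludes $\delta\ge1$, and then gives $\delta\le C_\epsilon/\sqrt{M\chi}$. Together with events 1 and 2,

$$|u^0_1|\le3K,\qquad\|Qu^0-2me_2\|_*\le C_\epsilon/\sqrt M.\tag{10}$$

**Second phase.** Each step maps $u$ to $u-\eta D^2\nabla F(u)$. We have $\|QD^2\|_{\rm op}\le1$ and $\|\nabla F\|\le\Lambda$. So the final iterate satisfies $\|Q(u-u^0)\|_*\le\eta T_1\Lambda^2\le C_\epsilon/M$. By Eq.(10),

$$u=u_1e_1+2me_2+r,\qquad r_1=0,\qquad\|r\|_*\le C_\epsilon/\sqrt M.$$

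Apply Eq.(9) to this phase with $w'=Qw_{T_0}$, which is within $3K/\sigma$ of the starting point. It gives $F(u)\le F(Qu^0)+9K^4/T_1$. For large $M$, event 5 therefore yields

$$F(u_1e_1+2me_2)\le F(2me_2)+C_\epsilon/\sqrt M\le2e^{-m^2/3}<\ell(m^2/4).$$

By Jensen's inequality, the mean margin of $u_1e_1+2me_2$ in each class exceeds $m^2/4$:

$$yu_1(K+\bar g_{y1})+2m(m+y\bar g_{y2})>m^2/4.$$

Choose $y$ with $yu_1=-|u_1|$. Event 4 gives $|u_1|(K-m/16)\le15m^2/8$. Since $K\ge m^4$ and $m>100$, it follows that $K|u_1|\le1.9m^2$.

**Test error.** In class $y$, the test margin $y\langle u,z\rangle$ is Gaussian. For large $M$, its mean is $yKu_1+2m^2+mr_2\ge0.09m^2$, and its standard deviation is $\|u\|\le3m$. Each class-wise error is thus at most $\Phi(-0.03m)\le\epsilon$.

None of the events depends on $T_0$ or $T_1$, so the conclusion holds simultaneously for all stated values. ∎

### B.3 Proof of Prop.2

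(a) Let $p_\pm$ be the class densities of $z$, so that $p_+/p_-=e^{2mz_2}$. At $2me_2$, the population gradients of the two class risks are $\mp\int z\,p_+p_-/(p_++p_-)\,dz$, and they cancel. Hence $\mathbb E\|\nabla F(2me_2)\|^2\le C_\epsilon/M$.

By Markov's inequality and Lem.3(a), with probability at least $1-\epsilon$, $F$ has a unique minimizer, within $C_\epsilon/\sqrt M$ of $2me_2$. For large $M$, its balanced error is at most $\Phi(-m)+\epsilon/2<\epsilon$. Gradient descent with a small enough constant step converges to this minimizer.

(b) Let $w=X^\top c\ne0$. Fact 1 on the whole unit sphere gives $\|u\|\ge\|\sum_ic_i\xi_i\|\ge\sqrt d\,\|c\|/2$. The argument for Lem.2(c), applied to all $N$ examples, gives $|u_2|\le3\tau^2\sqrt d\,\|c\|/K$. Both hold for all $c$ with the stated probability. Hence $|u_2|\le2\tau\|u\|$, and Eq.(8) applies. ∎

## References

[1] Z. Wang, Q. Xu, Z. Yang, Z. Xu, L. Zhang, X. Cao, Q. Huang. A unified perspective for loss-oriented imbalanced learning via localization. arXiv:2310.04752.

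[2] K. Cao, C. Wei, A. Gaidon, N. Arechiga, T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. NeurIPS, 2019.

[3] G. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. NeurIPS, 2021.

[4] A. Menon et al. Long-tail learning via logit adjustment. ICLR, 2021.

[5] J. Byrd, Z. Lipton. What is the effect of importance weighting in deep learning? ICML, 2019.

[6] K. A. Wang, N. Chatterji, S. Haque, T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? arXiv:2112.12986.

[7] E. Mor, Y. Carmon. An analytical model for overparameterized learning under class imbalance. TMLR, 2025.

[8] J. Lyu, K. Zhou, Y. Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323.

[9] N. Stromberg, C. Thrampoulidis, L. Sankar. Thumb on the scale: Optimal loss weighting in last layer retraining. arXiv:2506.20025.

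[10] Y. Zhao, C. Thrampoulidis. Why loss re-weighting works if you stop early: Training dynamics of unconstrained features. arXiv:2601.12011.

[11] N. Chatterji, S. Haque, T. Hashimoto. Undersampling is a minimax optimal robustness intervention in nonparametric classification. TMLR, 2023.

[12] B. Kang et al. Decoupling representation and classifier for long-tailed recognition. ICLR, 2020.

[13] P. Nakkiran. Learning rate annealing can provably help generalization, even for convex problems. arXiv:2005.07360.

[14] E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS, 2023.

[15] S. Paik, K. Zhou, M. Telgarsky, R. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

[16] J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. arXiv:2502.13283.

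[17] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.

[18] G. Schechtman. A remark concerning the dependence on ε in Dvoretzky's theorem. Geometric Aspects of Functional Analysis, 1989.

[19] P. Bellec, G. Lecué, A. Tsybakov. Slope meets Lasso: Improved oracle bounds and optimality. Annals of Statistics, 2018.

[20] A. Marshall, I. Olkin, B. Arnold. Inequalities: Theory of Majorization and Its Applications. Springer, 2011.
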